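# An $n^{\omega+1+o(1)}\ln(n\kappa^*)$ algorithm for exact linear programming

Claude

*Autonomous unpublished manuscript*

Let $\kappa^*$ be the optimal circuit imbalance of the constraint matrix of a linear program with $n$ variables and real data. It depends on neither the costs nor the right-hand side. We show that the data length $L$ in the $O(\sqrt n L)$-iteration, $O(n^3L)$-operation bound for potential reduction can be replaced by

$$n\ln(n\kappa^*).$$

Exact optimal solutions, when they exist, are found in $O(n^4\ln(n\kappa^*))$ arithmetic operations on real numbers, using $O(n^{1.5}\ln(n\kappa^*))$ potential reduction iterations on auxiliary programs of dimension $O(n)$. With a recent randomized solver, the expected number of operations is $n^{\omega+1+o(1)}\ln(n\kappa^*)$, where $\omega$ is the exponent of matrix multiplication. When the number of constraints is proportional to $n$, this improves the earlier bounds of this type by a factor of order $n$.

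*Key words:* Linear programming, primal and dual, interior algorithms, circuit imbalance, exact solutions.

## 1. Introduction

Since Karmarkar [9], interior algorithms for linear programming (LP) have usually been analyzed in terms of the number $n$ of variables and the data length $L$. Ye [15] showed that reducing a primal–dual potential function suffices to obtain $O(\sqrt nL)$ iterations and $O(n^3L)$ arithmetic operations.

Later work lowered the factor in front of $L$. Lee and Sidford [11] replaced $\sqrt n$ by the square root of the rank, up to logarithms. Cohen et al. [3] and van den Brand [2] brought the operation count close to that of matrix multiplication. Jiang et al. [8] recently reached $n^{\omega+o(1)}$ expected operations per bit of accuracy.

A second line of work, begun by Tardos [13], replaces $L$ by a quantity that depends only on the $m\times n$ constraint matrix. Vavasis and Ye [14] solved LP with real data exactly in $O(n^{3.5}\ln(n\bar\chi))$ iterations. Their condition number $\bar\chi$ agrees with the circuit imbalance $\kappa$ up to a polynomial in $n$. Dadush et al. [4] obtained $O(n^{2.5}\ln n\,\ln(n\kappa^*))$ iterations, where $\kappa^*$ is the best value of $\kappa$ under column scaling; see also Allamigeon et al. [1]. Dadush, Natura and Végh [5] reduced exact LP to $O(mn)$ calls of an approximate solver. With the solver of [2], they obtained $O(mn^{\omega+1}\ln n\,\ln(n\bar\chi))$ operations.

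Very recently, strongly polynomial algorithms have been announced. Li et al. [12], improving a construction of OpenAI, give a bound of degree 50. That bound is preferable to those above only when $\ln\kappa^*$ exceeds a high power of $n$.

Thus, for $m$ proportional to $n$, the low-degree bounds known to us have at least $n^2\ln(n\kappa^*)$ in place of $L$. An optimal primal solution may have $m$ different orders of magnitude, the optimal dual slacks may have $n-m$, and the analyses pay for every pair. This raises a question: can one pay for the sum of these two numbers instead of their product?

In this paper we show that one can. We reduce exact LP to $O(n)$ stages. Each stage solves auxiliary programs of total dimension $O(n)$ to $O(\ln(n\kappa^*))$ bits. The resulting bounds are in Theorem 3. The pairs of primal and dual magnitudes form a table. The entries on one antidiagonal belong to different points of the central path, but they can be computed together, and each variable takes part in at most three of them. The rows and columns of the table are discovered during the computation.

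Several ingredients are borrowed. The near-monotonicity of the central path, and the use of a residual to detect the magnitude of an optimal component, come from [14]. Proximity arguments by circuits and Lemma 5 come from [5], and Lemma 6 is a variant of the rescaling in [4]. The double loop of Section 4 is modeled on Tardos's scheme [13]. Skipping empty ranges of magnitudes is in the spirit of Frank and Tardos [7]. The new parts are the local computation of Section 3 and the wavefront of Section 4.

## 2. Circuit imbalance and linear programming

We consider the pair

$$\text{LP:}\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to } Ax=b,\ x\ge0,$$

$$\text{LD:}\quad \text{maximize } b^{\mathrm T}y\quad\text{subject to } s=c-A^{\mathrm T}y\ge0,$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. Arithmetic operations, comparisons and square roots on real numbers have unit cost. The vector of ones is $e$, and $\|\cdot\|$ is the maximum norm, taken to be zero for an empty vector. We write $N=\{1,\dots,n\}$ and $\bar U=N\setminus U$.

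A nonzero vector of a subspace $V$ is *elementary* if its support is minimal. The *circuit imbalance* $\kappa(V)$ is the largest ratio $|g_i/g_j|$ of nonzero components of an elementary vector $g$, with $\kappa(\{0\})=1$. Put

$$\kappa=\kappa(A)=\kappa(\ker A),\qquad \kappa^*=\inf\{\kappa(AD): D\text{ positive diagonal}\}.$$

For integer $A$, $\kappa$ is at most the largest absolute subdeterminant. We use four standard facts [5, 6] about a subspace $V\subseteq\mathbb R^k$.

**(F1)** Every simplex tableau of a matrix with kernel $V$ has entries of absolute value at most $\kappa(V)$.

**(F2)** $\kappa(V^\perp)=\kappa(V)$. For $F\subseteq G$, the *minor* $\{v_{G\setminus F}: v\in V,\ v_j=0\text{ for }j\notin G\}$ has imbalance at most $\kappa(V)$.

**(F3)** Every $u\in V$ is a sum of at most $k$ elementary vectors $g$ such that $g_j\neq0$ implies $g_ju_j>0$.

**(F4)** Let $\nu(d)=\max(0,-\min_jd_j)$. If $d+V$ contains a nonnegative point, then it contains one with $\|x-d\|\le k\kappa(V)\nu(d)$.

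We make two assumptions, both of which are removed in Theorem 3.

**(A1)** LP and LD are feasible.

**(A2)** A number $K\ge20n^3\kappa^2$ is known.

**Lemma 1.** *Let $V\subseteq\mathbb R^k$, $k\le n$ and $\kappa(V)\le\kappa$. If $u\in V$, $v\in V^\perp$ and $u_jv_j<0$, then there is an index $l$ with*

$$u_lv_l>0,\qquad |u_l|\ge\frac{|u_j|}{n\kappa},\qquad |v_l|\ge\frac{|v_j|}{n\kappa}.$$

**Proof.** One vector $g$ in the decomposition (F3) has $|g_j|\ge|u_j|/n$. Since $g^{\mathrm T}v=0$ and $g_jv_j<0$, some $l$ has $g_lv_l\ge|g_jv_j|/n$. Then $u_lv_l>0$ and $|u_l|\ge|g_l|$. Now use $|g_j|/\kappa\le|g_l|\le\kappa|g_j|$. □

For a basis $B$, let $T=A_B^{-1}A$ be its tableau, with rows indexed by $B$. Let $x^B$ and $s^B$ be its basic solution and reduced costs, which need not be nonnegative. Whenever $Ax=b$ and $s=c-A^{\mathrm T}y$,

$$x^B_i=\sum_{j\in N}T_{ij}x_j\quad(i\in B),\qquad s^B_j=s_j-\sum_{i\in B}T_{ij}s_i\quad(j\in N).\tag{1}$$

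Call $B$ *adapted* to $U$ if the columns in $B\cap U$ span those in $U$. Then $T_{ij}=0$ for $i\in B\setminus U$ and $j\in U$, so (1) and (F1) give

$$\|x^B_{\bar U}\|\le n\kappa\|x_{\bar U}\|,\qquad \|s^B_U\|\le n\kappa\|s_U\|.\tag{2}$$

Given a nested family of sets, order the columns so that each set is an initial segment. One Gaussian elimination then yields a basis adapted to the whole family.

All our auxiliary programs have the following form.

**Box problem.** Given are $M\ge2$ and a system $Hz\le h$ with $k$ variables, at most $4k$ inequalities, and coefficients of absolute value at most $M$. The system has a solution with $\|z\|\le1$. Find $z$ with $\|z\|\le1$ and $Hz\le h+e/M$.

We call $k$ its *size*. A *stage* consists of:

- $O(1)$ Gaussian eliminations of order $O(n)$, and $O(n^2)$ further operations;
- box problems with $M=K^{O(1)}$ whose sizes add up to at most $n$;
- the computation of one orthogonal projection matrix of order $k$ for each box problem of size $k$.

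## 3. Cuts of the central path

Set

$$\Lambda=K^4,\qquad\Gamma=\Lambda^5.$$

The following quantities are used in the analysis and are not known to the algorithm. Let $x^*,s^*$ be the solutions belonging to a fixed optimal basis. The positive numbers $x_j^*/K^2$ are the *primal marks*, and the positive numbers $s_j^*/K^2$ are the *dual marks*. By complementarity there are at most $n$ marks in all.

Let $\xi$ be the least nonzero absolute value of a component of any $x^B$ or $s^B$, with $\xi=1$ if there is none. Put $\varepsilon=\xi/\Gamma^4$ and $\tau=\varepsilon\Gamma^{-n-2}$. Choose $\eta$ with

$$0<\eta\le\tau/K^2,\qquad (x^*+\eta e)^{\mathrm T}(s^*+\eta e)\le n\tau^2.$$

The relaxed constraints

$$A(x-\eta e)=b,\qquad s-\eta e=c-A^{\mathrm T}y,\qquad x,s\ge0$$

have a positive solution. Hence they have a central path $x(\mu),s(\mu)$, on which $x_j(\mu)s_j(\mu)=\mu$. If $x',s'$ satisfy these constraints, orthogonality gives

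$$\sum_j\left(\frac{x'_j}{x_j(\mu)}+\frac{s'_j}{s_j(\mu)}\right)=n+\frac{(x')^{\mathrm T}s'}{\mu}.$$

Since $2n\le K$, it follows that

$$x(\mu')\le Kx(\mu),\quad s(\mu')\le Ks(\mu)\qquad(\mu'\le\mu),\tag{3}$$

$$x^*\le Kx(\mu),\quad s^*\le Ks(\mu)\qquad(\mu\ge\tau^2).\tag{4}$$

A *position* is a pair $(\alpha,\beta)$ of numbers in $[\tau,\infty)$. A set $U\subseteq N$ is a *cut at* $(\alpha,\beta)$ if

$$x_j(\alpha\beta)\le K\alpha\quad(j\notin U),\qquad s_j(\alpha\beta)\le K\beta\quad(j\in U).\tag{5}$$

Roughly, $U$ contains the variables that exceed $\alpha$ when $\mu=\alpha\beta$. We also admit the trivial cuts $\emptyset$ at $(\infty,0)$ and $N$ at $(0,\infty)$. Each cut is stored with its position and its *residuals*

$$\pi(U)=\|x^B_{\bar U}\|,\qquad\sigma(U)=\|s^B_U\|,$$

computed from any one basis $B$ adapted to $U$. Write

$$(\alpha,\beta)\prec_\Lambda(\alpha',\beta')\quad\text{if}\quad\alpha\ge\Lambda\alpha'\ \text{ and }\ \beta'\ge\Lambda\beta,$$

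and define $\prec_\Gamma$ likewise. In these relations a cut stands for its position.

**Lemma 2.** *Let $U$ be a cut at $(\alpha,\beta)$, and let $(\alpha',\beta')$ be a position.*

(i) *If $U\prec_\Lambda(\alpha',\beta')$, then $s_j(\alpha'\beta')\le\beta'/K^2$ for $j\in U$. If $(\alpha',\beta')\prec_\Lambda U$, then $x_j(\alpha'\beta')\le\alpha'/K^2$ for $j\notin U$. In particular, cuts $U\prec_\Lambda U'$ satisfy $U\subseteq U'$.*

(ii) *$\pi(U)\le K^2\alpha$. If $\pi(U)>0$, then $(\pi(U)/\Gamma^2,\alpha]$ contains a primal mark. The same holds for $\sigma(U)$, $\beta$ and the dual marks.*

**Proof.** (i) We may take $U$ nontrivial. Let $\mu=\alpha\beta$, $\mu'=\alpha'\beta'$ and $j\in U$. If $\mu'\le\mu$, then (3) and (5) give

$$s_j(\mu')\le K^2\beta\le\beta'/K^2.$$

If $\mu'>\mu$, they give

$$x_j(\mu')\ge x_j(\mu)/K\ge\alpha/K^2\ge K^2\alpha',$$

which is the same conclusion. By (5), $j$ belongs to every cut at $(\alpha',\beta')$. The statement for $j\notin U$ is symmetric.

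(ii) The first bound is immediate for the trivial cuts. For the others, apply (2) to $x(\mu)-\eta e$. Also, (2), (4) and (5) give $\pi(U)/K\le\|x^*_{\bar U}\|\le K^2\alpha$. Thus $\|x^*_{\bar U}\|/K^2$ is the required mark. The dual case is symmetric. □

The next lemma computes a new cut from the variables lying between two old ones. We call this operation a *split*.

**Lemma 3.** *Let $F$ and $G$ be cuts, and let $(\alpha,\beta)$ be a position, such that*

$$F\prec_\Lambda(\alpha,\beta)\prec_\Lambda G,\qquad\pi(F)\le\Gamma^3\alpha,\qquad\sigma(G)\le\Gamma^3\beta.\tag{6}$$

*Given $T$, $x^B$ and $s^B$ for a basis adapted to $F$ and $G$, one box problem of size $|G\setminus F|$ with $M=K^{O(1)}$ yields a cut $U$ at $(\alpha,\beta)$ with $F\subseteq U\subseteq G$.*

**Proof.** Let $\mu=\alpha\beta$, $J=G\setminus F$, $k=|J|$ and $\delta=1/K$. By Lemma 2, $F\subseteq G$ and

$$\|s_F(\mu)\|\le\beta/K^2,\qquad\|x_{\bar G}(\mu)\|\le\alpha/K^2.\tag{7}$$

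So only the indices in $J$ need to be classified, and we may assume $k\ge1$.

(i) *The local program.* Let $V$ be the kernel of the block of $T$ with rows $B\cap J$ and columns $J$. Since $B$ is adapted, $V$ is the minor of $\ker A$ described in (F2), so $\kappa(V)\le\kappa$. Put

$$d'=x^B_J/\alpha+2\delta e,\qquad c'=s^B_J/\beta+2\delta e.$$

Apply (2) to the basic solutions that define $\pi(F)$ and $\sigma(G)$. With (6), this gives $\|d'\|,\|c'\|\le K\Gamma^3$.

Write $x=x_J(\mu)/\alpha$ and $s=s_J(\mu)/\beta$, so that $x_js_j=1$. Apply (1) to $x(\mu)-\eta e$ in the rows $B\cap J$, and to $s(\mu)-\eta e$ in the columns $J$. The terms outside the block involve only $\bar G$ in the first case and only $F$ in the second. By (7), $x$ is within $(n\kappa+1)/K^2\le\delta$ of $x^B_J/\alpha+V$. Likewise $s$ is within $\delta$ of $s^B_J/\beta+V^\perp$. Therefore

$$x+f\in d'+V,\qquad s+g\in c'+V^\perp,\qquad\delta e\le f,g\le3\delta e\tag{8}$$

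for some vectors $f$ and $g$.

(ii) *The box problem.* By (8), the two affine spaces contain a positive central pair $x^0,s^0$ with $x^0_js^0_j=1$. Applying (F4) after a shift by $\delta e$ shows that they also contain a pair $x^1,s^1$ with all components in $[\delta,K^2\Gamma^3]$. From

$$(s^1)^{\mathrm T}x^0+(x^1)^{\mathrm T}s^0=k+(x^1)^{\mathrm T}s^1$$

we obtain $\|x^0+s^0\|\le Kk(1+K^4\Gamma^6)\le\Gamma^7$.

Let $P$ be the orthogonal projection onto $V$. Every $z\in\mathbb R^J$ is uniquely the sum of a point of each affine space, namely

$$\tilde x=d'+P(z-d'-c'),\qquad\tilde s=c'+(I-P)(z-d'-c').$$

The product $\tilde x^{\mathrm T}\tilde s$ is affine in $z$, because $P(I-P)=0$. Hence

$$\tilde x\ge0,\qquad\tilde s\ge0,\qquad z\ge2e,\qquad\tilde x^{\mathrm T}\tilde s\le k$$

is a system of $3k+1$ linear inequalities, and $z=x^0+s^0$ satisfies it. In the variable $z/\Gamma^7$ it is a box problem. Solve it with violation at most $\zeta=\Gamma^{-8}$.

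The components of the resulting $\tilde x,\tilde s$ lie in $[-\zeta,\Gamma^7+\zeta]$. Each product $\tilde x_j\tilde s_j$ is therefore at least $-1/n$. Their sum is at most $k+\zeta$, so

$$\tilde x_j\tilde s_j\le2n\qquad(j\in J).\tag{9}$$

Define $U=F\cup\{j\in J:\tilde x_j\ge\tilde s_j\}$.

(iii) *Verification of* (5). By (8),

$$u=\tilde x-x-f\in V,\qquad v=\tilde s-s-g\in V^\perp.$$

Suppose $j\in U\cap J$ has $s_j>K$, and hence $x_j<\delta$. We have $\tilde x_j\ge1-\zeta$, and $\tilde s_j\le\sqrt{2n}$ by (9). Thus $u_j\ge1/2$ and $v_j\le-K/2$. Lemma 1 gives an index $l$ with

$$u_lv_l>0,\qquad|u_l|\ge\frac1{2n\kappa},\qquad|v_l|\ge\frac K{2n\kappa}.$$

By (A2), $u_lv_l\ge5n$.

If $u_l$ and $v_l$ are positive, then $\tilde x_l\tilde s_l\ge u_lv_l$, contradicting (9). If they are negative, then $x_l\ge|u_l|-4\delta\ge|u_l|/2$, and likewise $s_l\ge|v_l|/2$. This gives $1=x_ls_l\ge5n/4$, again a contradiction.

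Hence $s_j\le K$ on $U\cap J$. Symmetrically, $x_j\le K$ on $J\setminus U$. □

## 4. The wavefront algorithm

A split requires the residuals to be bounded as in (6). The following procedure tries to do without that hypothesis. It may fail, but a failure separates several marks.

Let $\alpha_F$ be the first coordinate of the position of $F$, and $\beta_G$ the second coordinate of that of $G$. A *primal ladder* is a sequence $\theta_0>\theta_1>\dots>\theta_4$ such that, for $j=1,\dots,4$, we have $\theta_{j-1}\ge\Gamma\theta_j$ and $(\theta_j,\theta_{j-1}]$ contains a primal mark. A *dual ladder* is defined in the same way with dual marks.

**Procedure Advance$(F,G,\alpha,\beta)$.**

set $G_0=G$;
**for** $i=1,\dots,5$ **do**
$\quad\alpha^{(i)}=\Lambda^{i-5}\alpha$ and $\beta^{(i)}=\max\{\sigma(G_{i-1})/\Gamma^2,\ \Lambda^{5-i}\beta\}$;
$\quad F_0=F$;
$\quad$**for** $j=1,\dots,5$ **do**
$\qquad\alpha^{(i,j)}=\max\{\pi(F_{j-1})/\Gamma^2,\ \Lambda^{5-j}\alpha^{(i)}\}$ and $\beta^{(i,j)}=\Lambda^{j-5}\beta^{(i)}$;
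$\qquad$let $F_j$ be the split of $F_{j-1}$ and $G_{i-1}$ at $(\alpha^{(i,j)},\beta^{(i,j)})$;
$\quad$**end**;
$\quad$**if** $\alpha^{(i,5)}>\alpha^{(i)}$ **then return** $(\alpha_F,\alpha^{(i,1)},\dots,\alpha^{(i,4)})$;
$\quad G_i=F_5$;
**end**;
**if** $\beta^{(5)}>\beta$ **then return** $(\beta_G,\beta^{(1)},\dots,\beta^{(4)})$ **else return** $G_5$.

**Lemma 4.** *Let $\alpha,\beta\ge\Gamma\tau$ and $F\prec_\Gamma(\alpha,\beta)\prec_\Gamma G$. Using at most 25 splits, all between $F$ and $G$, Advance returns one of the following:*

- *a cut at $(\alpha,\beta)$;*
- *a primal ladder with $\theta_0=\alpha_F$ and $\theta_4>\alpha$;*
- *a dual ladder with $\theta_0=\beta_G$ and $\theta_4>\beta$.*

**Proof.** Put $\alpha^{(i,0)}=\alpha_F$ and $\beta^{(0)}=\beta_G$. We verify (6) by induction over the splits. For $i\ge1$, the cut $G_i$ is at $(\alpha^{(i)},\beta^{(i)})$ whenever it is defined. Lemma 2(ii) gives

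$$\pi(F_{j-1})/\Gamma^2\le\alpha^{(i,j-1)}/\Gamma,\qquad\sigma(G_{i-1})/\Gamma^2\le\beta^{(i-1)}/\Gamma.\tag{10}$$

Also $\alpha^{(i,j-1)}\ge\Lambda^{6-j}\alpha^{(i)}$ and $\beta^{(i-1)}\ge\Lambda^{6-i}\beta$. Consequently

$$\alpha^{(i)}\le\alpha^{(i,j)}\le\alpha^{(i,j-1)}/\Lambda,\qquad\beta^{(i,j)}\le\beta^{(i)}\le\beta^{(i-1)}/\Lambda.$$

The first coordinate of $G_{i-1}$ is at most $\alpha^{(i)}/\Lambda$, and the second coordinate of $F_{j-1}$ is at most $\beta^{(i,j)}/\Lambda$. For $i=1$ and $j=1$, respectively, these two facts use $\Gamma=\Lambda^5$. Hence

$$F_{j-1}\prec_\Lambda(\alpha^{(i,j)},\beta^{(i,j)})\prec_\Lambda G_{i-1}.$$

Both coordinates are at least $\tau$. Finally, $\pi(F_{j-1})\le\Gamma^2\alpha^{(i,j)}$ and $\sigma(G_{i-1})\le\Gamma^2\beta^{(i)}\le\Gamma^3\beta^{(i,j)}$. This proves (6).

By (10), once the maximum defining $\alpha^{(i,j)}$ is attained by its second term, the same is true for every later $j$. So if $\alpha^{(i,5)}>\alpha^{(i)}$, then

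$$\alpha^{(i,j)}=\pi(F_{j-1})/\Gamma^2\qquad(j=1,\dots,5).$$

By (10) and Lemma 2(ii), the returned sequence is a primal ladder. Moreover, $\alpha^{(i,4)}\ge\Gamma\alpha^{(i,5)}>\Gamma\alpha^{(i)}\ge\alpha$.

The same argument applied to the outer loop gives a dual ladder if $\beta^{(5)}>\beta$. Otherwise $G_5$ is a cut at $(\alpha,\beta)$. □

The algorithm maintains two *grids*

$$\infty=\alpha_0>\alpha_1>\alpha_2>\cdots,\qquad\infty=\beta_0>\beta_1>\beta_2>\cdots,$$

with consecutive ratios at least $\Gamma$. Put $\alpha_\infty=\beta_\infty=0$. It also maintains a counter $t$ and a list of cuts $C_0,\dots,C_r$, the *wavefront*. The cut $C_k$ is at $(\alpha_{p_k},\beta_{q_k})$, and

$$0=p_0<\dots<p_r=\infty,\qquad\infty=q_0>\dots>q_r=0,\qquad p_k+q_{k+1}\ge t\quad(0\le k<r).\tag{11}$$

By Lemma 2(i), these cuts are nested. Call $k$ *active* if $p_k+q_{k+1}=t$.

**Wavefront Algorithm.**

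let $\alpha_p=\beta_p=\varepsilon\Gamma^{-p}$ for $p\ge1$;
set $C_0=\emptyset$, $C_1=N$, $r=1$ and $t=0$;
**while** $t\le n$ **do**
$\quad$**for** every active $k$ **do**
$\qquad p=p_k+1$ and $q=q_{k+1}+1$;
$\qquad F=C_k$ if $q_k>q$, and $F=C_{k-1}$ otherwise;
$\qquad G=C_{k+1}$ if $p_{k+1}>p$, and $G=C_{k+2}$ otherwise;
$\qquad$call Advance$(F,G,\alpha_p,\beta_q)$;
$\quad$**end**;
$\quad$**if** no call returned a ladder **then**
$\qquad$place each new cut between its $C_k$ and $C_{k+1}$;
$\qquad$remove the old cuts with $p_k+q_k=t+1$, and set $t=t+1$;
$\quad$**else**
$\qquad$keep one ladder, with its $p$ and $q$, and discard the other results;
$\qquad$if it is primal, insert $\theta_1$ in the primal grid when $\theta_2\ge\alpha_{p-1}$, and $\theta_3$ otherwise;
$\qquad$if it is dual, do the same with the dual grid and $\beta_{q-1}$;
$\quad$**end**;
$\quad$renumber the grids and the cuts;
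**end**.

The value of $\varepsilon$ is not needed to run this algorithm. Every coordinate of a position that it uses is of one of two kinds:

- A *numerical* coordinate comes from a nonzero residual and is at least $\xi/\Gamma^3>\varepsilon$.
- A *symbolic* coordinate is $\varepsilon$ times a known power of $\Lambda$ and is at most $\varepsilon$.

So all comparisons can be decided. If a split has symbolic $\alpha$, then $\pi(F)\le\Gamma^3\varepsilon<\xi$ by (6). Thus $\pi(F)=0$, and $x^B_J/\alpha=0$ by (2). The same applies to symbolic $\beta$. Hence $\varepsilon$ never enters the data of a box problem.

**Theorem 1.** *Under* (A1) *and* (A2), *the wavefront algorithm stops after at most $2n+1$ passes through its main loop and uses $O(n)$ stages. It yields a set $U$ with $x^*_{\bar U}=0$ and $s^*_U=0$.*

**Proof.** (i) *The calls are valid.* Assume (11), and let $k$ be active. If $q_k>q$, then $F$ has indices $(p-1,q_k)$. Otherwise $q_k=q$, so $k\ge1$ and $q_{k-1}>q$. In that case

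$$p_{k-1}\ge t-q_k=p-2,$$

so $p_{k-1}=p-2$. The argument for $G$ is symmetric. Therefore

$$F\prec_\Gamma(\alpha_p,\beta_q)\prec_\Gamma G,\qquad\alpha_F\in\{\alpha_{p-1},\alpha_{p-2}\},\qquad\beta_G\in\{\beta_{q-1},\beta_{q-2}\}.\tag{12}$$

As $p,q\le n+1$, we also have $\alpha_p,\beta_q\ge\Gamma\tau$. So Lemma 4 applies.

(ii) *A pass without a ladder preserves* (11). Every old cut has $p_k+q_k\ge t+1$. If equality holds, then $k-1$ and $k$ are both active, with $p_{k-1}=p_k-1$ and $q_{k+1}=q_k-1$. The new cuts on either side have indices $(p_k,q_k+1)$ and $(p_k+1,q_k)$. They become neighbors when $C_k$ is removed, and they satisfy (11) with $t+1$.

If $C_k$ is kept and $k$ is active, then $q_k\ge q_{k+1}+2$. So $C_k$ and its new successor, with indices $(p_k+1,q_{k+1}+1)$, satisfy (11) with $t+1$. The case of a kept cut and its new predecessor is symmetric.

If $k$ is inactive, then $C_k$ and $C_{k+1}$ are both kept, and already $p_k+q_{k+1}\ge t+1$.

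(iii) *At most $n$ passes produce a ladder.* Consider a primal ladder. If $\theta_2\ge\alpha_{p-1}$, then (12) shows that $\theta_0,\theta_1,\theta_2$ lie in $[\alpha_{p-1},\alpha_{p-2}]$. Otherwise $\theta_2,\theta_3,\theta_4$ lie in $[\alpha_p,\alpha_{p-1}]$. In both cases the middle one of the three numbers is inserted.

Consecutive ratios therefore remain at least $\Gamma$. One grid interval of the form $(\alpha_{i+1},\alpha_i]$ is divided into two, each containing a mark. The dual case is the same. Thus each insertion increases the number of grid intervals containing a mark, and that number is at most $n$.

Renumbering preserves order and decreases no $p_k$ or $q_k$, so (11) still holds. There are exactly $n+1$ passes without a ladder, and hence at most $2n+1$ passes in all.

(iv) *A pass takes $O(1)$ stages.* The call for $k$ involves only sets between $C_{k-1}$ and $C_{k+2}$, with the obvious truncation at the ends of the list. Divide the active indices into three classes modulo 3, and run the calls of one class in step with each other.

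At each of the 25 splits, the sets in use form one nested family, and the blocks $J$ are disjoint. One elimination supplies a basis adapted to all of them. The box problems have total size at most $n$. A second elimination supplies the residuals of the new cuts. So a pass takes at most 75 stages.

(v) *The output.* Suppose $n_1$ primal and $n_2$ dual values have been inserted, where $n_1+n_2\le n$. They are numerical, so they precede all symbolic grid values. Let $k$ be the largest index with $p_k\le n_1$. At termination, (11) gives

$$q_{k+1}\ge n+1-n_1>n_2.$$

Thus $U=C_{k+1}$ is a nontrivial cut with both coordinates at most $\varepsilon$. By (4) and (5), $\|x^*_{\bar U}\|$ and $\|s^*_U\|$ are at most $K^2\varepsilon<\xi$. Both are therefore zero. □

## 5. Further complexity analysis

Once $U$ is known, two feasibility problems remain. The following lemma is essentially the feasibility algorithm of [5]. We include a proof in terms of box problems.

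**Lemma 5.** *Let $V\subseteq\mathbb R^k$, $k\le n$ and $\kappa(V)\le\kappa$. Suppose $d+V$ contains a nonnegative point. Then $O(k)$ stages suffice to find such a point $x$ with $\|x-d\|\le5K\nu(d)$.*

**Proof.** We use induction on $k$. The cases $k=0$ and $\nu(d)=0$ are trivial.

Let $\hat x$ be a basic solution of the equations describing $d+V$. By (2), every point of $d+V$ has norm at least $\|\hat x\|/K$. If $\|d\|\le2K\nu(d)$ and $\|\hat x\|\le\nu(d)$, replace $d$ by $\hat x$. This moves $d$ by at most $3K\nu(d)$ and does not increase $\nu(d)$.

Write $\nu$ for the present value of $\nu(d)$, and stop if it is zero. Now either $\|d\|>2K\nu$ or $\|\hat x\|\ge\nu$. In both cases every point of $d+V$ within $K\nu$ of $d$ has norm at least $\nu/K$.

Let $P$ be the orthogonal projection onto $V$. By (F4), the inequalities

$$\|Pz\|\le\tfrac12,\qquad d_j/\nu+K(Pz)_j\ge0\quad\text{for all }j\text{ with }d_j\le K\nu$$

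have a solution with $\|z\|\le1$. Solve this box problem with $M=K^4$, and put $\tilde x=d+K\nu Pz$. Then

$$\|\tilde x-d\|\le K\nu,\qquad\nu(\tilde x)\le\nu/K^4.$$

Hence $\tilde x_j\ge\nu/K$ for some $j$.

Project out coordinate $j$, which does not increase the imbalance by (F2). The induction hypothesis gives nonnegative values for the other coordinates, each within $5\nu/K^3$ of $\tilde x$. If the $j$th unit vector lies in $V$, take $x_j=\tilde x_j$. Otherwise $j$ belongs to a basis, and its tableau row determines $x_j$ with

$$|x_j-\tilde x_j|\le5n\kappa\nu/K^3\le\nu/K.$$

Thus $x\ge0$. The three displacements add up to at most $5K$ times the original $\nu(d)$. □

**Theorem 2.** *Under* (A1) *and* (A2), *exact optimal solutions of* LP *and* LD *can be computed in $O(n)$ stages.*

**Proof.** Take $U$ from Theorem 1. Then LP has a feasible point with $x_{\bar U}=0$, and LD has one with $s_U=0$. The direction spaces of these two systems are minors of $\ker A$ and of its orthogonal complement. By (F2), Lemma 5 solves both systems. The solutions are complementary, and hence optimal. □

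We next pass from $\kappa$ to $\kappa^*$. The use of shortest paths to produce circuits, and the exponent 3, are as in [4]. One breadth-first forest is enough for our purpose.

**Lemma 6.** *One elimination and $O(n^2)$ further operations give a column scaling $A'$ of $A$ with $\kappa(A')\le(\kappa^*)^3$.*

**Proof.** Take any tableau, and join basic $i$ to nonbasic $j$ when $T_{ij}\ne0$. Choose a breadth-first forest of this graph. Scaling the columns by $d_1,\dots,d_n$ multiplies $T_{ij}$ by $d_j/d_i$. We can therefore scale so that $|T_{ij}|=1$ on all forest edges. Call the result $A'$.

The forest path from a root $r$ to another vertex $j$ has no chord. Consider the vectors of $\ker A'$ that vanish on the nonbasic indices off this path and on the basic indices in its interior. Each interior basic vertex forces its two neighbors on the path to agree up to a fixed sign. These vectors therefore form a line, whose nonzero members $g$ are elementary and satisfy $|g_r|=|g_j|\ne0$.

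For any positive diagonal $D$, the vector $D^{-1}g$ is elementary for $A'D$. Hence $D_{jj}/D_{rr}$ lies between $1/\kappa(A'D)$ and $\kappa(A'D)$. Every elementary vector is supported in one component of the graph, so $\kappa(A')\le\kappa(A'D)^3$. Take the infimum over $D$. □

It remains to solve the box problems. We use two known results.

*Potential reduction* (Ye [15], Theorem 1, inequality (6) and Section 5). For an interior feasible pair with $n'$ variables, let

$$\phi=(n'+\sqrt{n'})\ln(x^{\mathrm T}s)-\sum_j\ln(x_js_j).$$

Then $\sqrt{n'}\ln(x^{\mathrm T}s)\le\phi-n'\ln n'$. Each iteration, with fixed steps in place of line searches, reduces $\phi$ by a positive absolute constant. With rank-one updating, $I\ge\sqrt{n'}$ iterations cost $O((n')^{2.5}I)$ operations.

*Fast approximate solution* (Jiang et al. [8], Theorem 1.1). Suppose a standard-form program with $n'$ variables has full row rank and a nonempty feasible set. Suppose its data and all its feasible points are bounded by $R$. Then a nonnegative point, with objective at most $\epsilon$ above the optimum and $\ell_1$ residual at most $\epsilon$, can be found in $(n')^{\omega+o(1)}\ln(R^2/\epsilon)$ expected operations.

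**Lemma 7.** *A box problem of size $k$ can be solved in $O(\sqrt k\ln(kM))$ potential reduction iterations and $O(k^3\ln(kM))$ operations. It can also be solved in $k^{\omega+o(1)}\ln(kM)$ expected operations.*

**Proof.** Let $H$ have $l\ge1$ rows, and put $n'=l+2k$. Regard

$$\text{maximize }-\lambda\quad\text{subject to}\quad Hz-\lambda e\le h,\quad z\le e,\quad-z\le e$$

as a program LD. Its optimal value is nonnegative. The constraints of its primal are

$$H^{\mathrm T}w+x^+-x^-=0,\qquad e^{\mathrm T}w=1,\qquad w,x^+,x^-\ge0.$$

Start from

$$z=0,\qquad\lambda=ln'M,\qquad w=e/l,\qquad x^\pm=(\lambda e\mp\tfrac12H^{\mathrm T}e)/l,$$

where $ln'M$ is the product of $l$, $n'$ and $M$. This pair is interior feasible, and every complementary product has relative distance at most $1/n'$ from $\lambda/l$. Hence

$$\phi-n'\ln n'=O(\sqrt k\ln(kM)).$$

After the stated number of iterations the gap is at most $1/M$, so $\lambda\le1/M$.

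For the second bound, use the variable $z+e\ge0$, add slacks to the other inequalities, and take the zero objective. Apply [8] with $\epsilon=1/(2M^2)$, and truncate $z$ to the box. The violation is at most $(1+M)\epsilon\le1/M$. □

We can now state the main result.

**Theorem 3.** *Let $A$, $b$ and $c$ be real, with $A$ of full row rank. Without a starting point or a bound on $\kappa^*$, one can decide whether* LP *has an optimal solution and, if it does, compute exact optimal solutions of* LP *and* LD. *This can be done:*

(i) *deterministically in $O(n^4\ln(n\kappa^*))$ real arithmetic operations, using $O(n^{1.5}\ln(n\kappa^*))$ potential reduction iterations, each applied simultaneously to auxiliary programs of total dimension $O(n)$;*

(ii) *by a randomized algorithm whose answer is always correct, in $n^{\omega+1+o(1)}\ln(n\kappa^*)$ expected real arithmetic operations.*

**Proof.** First assume (A1), and rescale by Lemma 6. Elimination and projection of order $k$ cost $O(k^3)$ operations, or $k^{\omega+o(1)}$ with fast matrix multiplication [10]. The box problems of a stage have total size at most $n$. By Lemma 7, a stage therefore takes $O(\sqrt n\ln K)$ simultaneous iterations and $O(n^3\ln K)$ operations. Alternatively, it takes $n^{\omega+o(1)}\ln K$ expected operations. Under (A2), Theorem 2 gives both claims with $\ln K$ in place of $\ln(n\kappa^*)$.

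To remove (A2), start with $K=20n^3$ and square $K$ after each unsuccessful run. Abandon a run if an instruction cannot be executed or if it exceeds four times the bounds just obtained. Accept its output only after checking feasibility and complementarity.

The budgets double from run to run. The first $K$ satisfying (A2) has $\ln K=O(\ln(n\kappa^*))$, and the deterministic run succeeds with that $K$. From that $K$ on, each randomized run fails with probability at most $1/4$, by Markov's inequality. So the expected costs are dominated by a convergent geometric series.

To remove (A1), first solve

$$\text{minimize }e^{\mathrm T}x'\quad\text{subject to}\quad Ax-Ax'=b,\quad x,x'\ge0.$$

This program satisfies (A1), and its matrix has optimal imbalance at most $\kappa^*$. Its value is zero exactly when LP is feasible. The same test decides whether the affine space $c+(\ker A)^\perp$ contains a nonnegative point. By (F2), it obeys the same bound. LP has an optimal solution exactly when both tests succeed. □

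## 6. Concluding remarks

We have shown that exact linear programming costs no more than $O(n)$ approximate solutions of dimension $O(n)$ and precision $O(\ln(n\kappa^*))$, together with $O(n)$ eliminations. The framework of [5] uses $O(mn)$ approximate solutions. For a totally unimodular matrix and arbitrary real $b$ and $c$, our bound is $n^{\omega+1+o(1)}$ expected operations. For rational data, alternating our algorithm with that of [15] gives $O(n^3\min\{L,\,n\ln(n\kappa^*)\})$ operations.

The central path defines the cuts, but the algorithm does not follow it. The cuts of one wavefront may belong to values of $\mu$ that are arbitrarily far apart. Every split restores the same inequalities (5), so errors do not accumulate from pass to pass.

Our bounds count arithmetic operations, not bit operations, and the powers of $K$ have not been optimized. We have also not exploited the case $m\ll n$. It would be interesting to know whether $O(\min\{m,n-m\})$ stages suffice.
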